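\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\newtheorem{ppn}{Proposition}[section]
\newtheorem{lem}[ppn]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[ppn]{Definition}
\newtheorem{rem}[ppn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[The sample size of maximum margin clustering]{The sample size of maximum margin clustering: density against entropy in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Maximum margin clustering splits $n$ unlabeled points of $\R^d$ along the widest empty slab, in the hope of cutting the distribution where its density is lowest. In high dimensions there are so many slabs that a wide one may be empty by chance. We determine how many points are needed for density to prevail. Over a class of Lipschitz distributions, the worst-case excess density has exact order $\log\log(n/d)/\log(n/d)$, with constants independent of $d$. Accuracy $\delta$ therefore costs $d\,(1/\delta)^{\Theta(1/\delta)}$ points. For two Gaussian clusters centered at $\pm\mu$ we prove a phase transition as $d$ and $n/d$ grow: if $|\mu|^2\log(n/d)\to\lambda$, the squared correlation with the true direction tends to $\max\{0,1-1/\lambda\}$.
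\end{abstract}

\keywords{Maximum margin clustering, low-density separation, sample complexity, Gaussian mixtures, phase transition}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be an unlabeled i.i.d.\ sample from a distribution $P$ on $\R^d$, $d\ge2$. A direction $u$ in the unit sphere $\Sp$ splits the sample in two clusters according to the sign of $u\cdot X_i$. The dimension may grow with $n$.

There are two ways to score such a split, one computed from the sample and one from the population.

\begin{defn}[Sample margin]
The margin of $u\in\Sp$ is
\begin{equation}
m(u)=\min_{1\le i\le n}|u\cdot X_i|.
\end{equation}
We write $\hat\gamma=\max_{\Sp}m$, and $\hat u$ for any measurable choice of maximizer.
\end{defn}

\begin{defn}[Density of a hyperplane]
Let $H(u,t)=\{x\in\R^d:|u\cdot x|<t\}$ and $F_u(t)=P(H(u,t))$. The density of the hyperplane $u^\perp$ is
\begin{equation}
\rho(u)=\lim_{t\downarrow0}\frac{F_u(t)}{2t}.
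\end{equation}
We assume that the limit exists, and set $\rho_*=\inf_{\Sp}\rho$.
\end{defn}

Maximizing the margin on unlabeled data is the principle behind maximum margin clustering \cite{XNLS} and transductive support vector machines \cite{Joa,CZ}. Its usual justification is that $\rho(\hat u)$ should be close to $\rho_*$. Ben-David, Lu, P\'al and Sot\'akov\'a \cite{BLPS} proved the analogous statement for the largest gap on the line. In higher dimensions they proved consistency of a different rule, which counts points in slabs of prescribed width, and left the behavior of $\hat u$ as an open question. Pavlidis, Hofmeyr and Tasoulis \cite{PHT} showed that, for a fixed sample, the maximum margin hyperplane is the small-bandwidth limit of the minimizers of a kernel estimate of $\rho$. That result does not relate $\hat u$ to $P$. Computing $\hat u$ is NP-hard in the worst case \cite{KLLSW}, and we are only concerned with its statistical properties.

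The same estimator appears in statistical physics under the name of unsupervised maximal stability \cite{BM,MOK}. Using the non-rigorous replica method with $n$ proportional to $d$, Biehl and Mietzner \cite{BM} studied it on two Gaussian clusters and predicted that learning requires a critical number of examples. A related quantity in stochastic geometry is the largest inradius of a cell in a hyperplane tessellation, which is understood for stationary Poisson models in fixed dimension \cite{CH,Otto}.

We address the question raised in these works in its quantitative form: how large must $n$ be, as a function of $d$, for the widest empty slab to reveal the clusters?

\

{\bf Contributions.} We first show that the existence of an empty slab of given width, near a given set of directions, is decided by a first moment (Proposition \ref{first}). This holds as soon as $n/d$ exceeds a constant, and it only requires the marginals of $P$ to have bounded densities. We deduce the sharp asymptotics of $\hat\gamma$ and a dimension-free bound on $\rho(\hat u)-\rho_*$ (Proposition \ref{upper}), and we prove a matching lower bound (Proposition \ref{lower}). The sample complexity is linear in $d$ and superexponential in the inverse accuracy.

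For Gaussian mixtures we find the error with its exact constant. With two clusters centered at $\pm\mu$ and $|\mu|$ small, the critical sample size is $d\,e^{(1+o(1))/|\mu|^2}$. Below it, $\hat u$ is asymptotically orthogonal to $\mu$ (Proposition \ref{two}). For mixtures with a nondegenerate optimum, the relative excess density is asymptotically $1/(2\log(n/d))$, whatever the number, weights and positions of the clusters (Proposition \ref{many}).

All our results concern large $n/d$. We do not locate the transition when $n/d$ stays bounded.

\section{Empty slabs and a first moment criterion}

We measure the sample size through the quantities
\begin{equation}
\ell=\log(n/d),\qquad D=(d-1)\,\ell,\qquad \ep=\frac{\log\ell}{\ell}.
\end{equation}
Hyperplanes through the origin can split the sample in $e^{D+O(d)}$ ways, so $D$ is the entropy against which the density competes. This section uses a single assumption.

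\begin{defn}[Bounded marginals]
We say that $P$ is \emph{$L$-bounded} if, for every $1\le k\le d$, its orthogonal projection on every $k$-dimensional subspace has a density bounded by $L^k$.
\end{defn}

For instance, every mixture of Gaussians with identity covariance is $1$-bounded, in every dimension.

\subsection{Preliminaries}

We equip $\Sp$ with the angular distance $\angle$ and the uniform probability $\sigma$. Let $B(c,\alpha)$ be the closed cap with center $c$ and radius $\alpha$, and let $V(\alpha)$ be its measure. For closed $U\subset\Sp$, write $U^\alpha=\bigcup_{c\in U}B(c,\alpha)$.

The function $V(\alpha)$ is proportional to $\int_0^\alpha\sin^{d-2}x\,dx$. The concavity of the sine gives, for $t\ge1$ and $t\alpha\le\pi$,
\begin{equation}\label{caps}
(\alpha/\pi)^{d-1}\le V(\alpha)\le\alpha^{d-1},\qquad V(t\alpha)\le t^{d-1}V(\alpha).
\end{equation}
By the usual packing argument, the unit sphere of a $k$-dimensional subspace has an $\alpha$-net with at most $2(2\pi/\alpha)^{k-1}$ points.

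We denote the standard normal density by $\varphi$. The expression ``for $\ell\ge\ell_0$'' refers to a threshold that depends only on $L$, and never on $d$.

\subsection{The criterion}

Directions with a large margin come in tight groups, so we count small caps instead of directions. Set
\begin{equation}
\eta=\ell^{21}\,\frac dn,\qquad \Delta=7\log\ell+\frac{6d}{\ell},
\end{equation}
and for $\gamma>0$ define
\begin{equation}
p_\gamma(c)=\P\Big(\max_{B(c,\eta)}m\ge\gamma\Big),\qquad
N_\gamma(U)=\frac1{V(\eta)}\int_U p_\gamma(c)\,d\sigma(c).
\end{equation}
One can think of $N_\gamma(U)$ as the expected number of caps of radius $\eta$ in $U$ in which margin $\gamma$ is reached.

\begin{ppn}\label{first}
Let $P$ be $L$-bounded, let $\ell\ge\ell_0$ and $0<\gamma\le\ell^2d/n$, and let $U\subset\Sp$ be closed.
\begin{enumerate}[(i)]
\item We have $\P(\max_U m\ge\gamma)\le N_\gamma(U^\eta)$.
\item If $N_\gamma(U)\ge e^\Delta$, then $\P(\max_{U^\eta}m\ge\gamma)\ge1-2\ell^{-2}$.
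\end{enumerate}
\end{ppn}

\begin{proof}
See Appendix \ref{proofs}.
\end{proof}

\begin{rem}
The substance is in part (ii), for which a direct second moment argument is not enough. Take Gaussian data, $\gamma$ of order $D/n$, and two directions at a fixed acute angle. The probability that both slabs are empty exceeds the product of the two probabilities by a factor $\exp(\Theta(D^2/n))$, which is unbounded once $d\ge\sqrt n$.
\end{rem}

\begin{rem}
We reveal the points one at a time and show that no point destroys a sizable share of the remaining solutions. This scheme comes from the study of the Ising perceptron \cite{Tal,PX,NS}, whose version with our constraints was considered in \cite{APZ}. Here we apply it to the conditional expectation of the final number of successful caps. This is what makes the loss $\Delta$ negligible with respect to $d$ in Section \ref{sec:gauss}, even though we never compute $p_\gamma$ to that precision.
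\end{rem}

\section{Empirical separators}

We now compare the empirical separator with the population one. The regularity of $P$ enters through the modulus
\begin{equation}
\omega=\sup\Big\{\Big|\frac{F_v(t)}{2t}-\rho(u)\Big|:\ \angle(u,v)\le\frac2\ell,\ 0<t\le\frac1\ell\Big\}.
\end{equation}

\begin{ppn}\label{upper}
Let $P$ be $L$-bounded, $d\ge2$ and $\ell\ge\ell_0$. There is a constant $C$, depending only on $L$, such that with probability at least $1-1/\ell$,
\begin{equation}
\rho(\hat u)-\rho_*\le C(\omega+\ep)\qquad\text{and}\qquad\Big|\frac{D}{2n\hat\gamma}-\rho_*\Big|\le C(\omega+\ep).
\end{equation}
\end{ppn}

\begin{proof}
See Appendix \ref{proofs}.
\end{proof}

\begin{rem}
A fixed continuous density on the unit ball is $L$-bounded for some $L$, and satisfies $\omega\to0$ as $n\to\infty$. The qualitative consistency asked about in \cite{BLPS} is thus a special case. It is shown there that no algorithm has a uniform rate under continuity alone, so to speak of sample complexity we must restrict the class.
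\end{rem}

\begin{defn}[Lipschitz class]
Let $\cP(d,L)$ be the set of $L$-bounded distributions on $\R^d$ such that $\rho_*\ge1/L$ and
\begin{equation}\label{lip}
\Big|\frac{F_v(t)}{2t}-\rho(u)\Big|\le L\big(\angle(u,v)+t\big)\qquad\text{for all }u,v\in\Sp,\ t>0.
\end{equation}
\end{defn}

On this class $\omega\le3L/\ell$. Proposition \ref{upper} then says that, uniformly in $d$ and with probability at least $1-1/\ell$,
\begin{equation}\label{rate}
\rho(\hat u)-\rho_*=O\Big(\frac{\log\log(n/d)}{\log(n/d)}\Big),\qquad
\hat\gamma=\big(1+O(\ep)\big)\frac{(d-1)\log(n/d)}{2n\rho_*}.
\end{equation}

\subsection{Example with a shallow valley}

To see that the first bound in \eqref{rate} is sharp, we remove a little mass from a standard Gaussian near one hyperplane. Let $P_\beta$ have density proportional to
\begin{equation}
\big(1-(\beta-|x_1|)_+\big)\,e^{-|x|^2/2}.
\end{equation}
The best direction is $e_1$. Its density is lower than that of a typical direction by a fraction of order $\beta$, which makes an empty slab more likely by a factor $e^{O(\beta D)}$. However, this advantage is confined to a set of directions of measure roughly $\beta^{d-1}$. The two effects balance when $\beta$ is of order $\ep$.

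\begin{ppn}\label{lower}
Let $d\ge20$, let $\ell$ exceed an absolute constant, and set $\beta=\ep/32$. Then $P_\beta\in\cP(d,3)$, and for a sample from $P_\beta$,
\begin{equation}
\P\big(\rho(\hat u)-\rho_*\ge\ep/200\big)\ge1-1/\ell.
\end{equation}
\end{ppn}

\begin{proof}
See Appendix \ref{proofs}.
\end{proof}

Fix $L\ge3$. Let $n(d,\delta)$ be the least integer such that, for all larger $n$ and all $P\in\cP(d,L)$, we have $\rho(\hat u)\le\rho_*+\delta$ with probability at least $1/2$. Solving for $\ell$ in Propositions \ref{upper} and \ref{lower} gives
\begin{equation}\label{complexity}
d\,(1/\delta)^{c/\delta}\le n(d,\delta)\le d\,(1/\delta)^{C/\delta},\qquad d\ge20,\quad\delta\le\delta_0,
\end{equation}
where $c,C,\delta_0>0$ depend only on $L$.

\begin{rem}
The dependence on $\delta$ in \eqref{complexity} is due to the estimator. Consider the rule of \cite{BLPS} that minimizes the number of points in $H(u,t)$. Slabs have VC dimension $O(d)$, so with probability at least $1/2$ its excess density on $\cP(d,L)$ is at most $2Lt+O(t^{-1}\sqrt{d/n})$. With $t$ of order $\delta$, it needs only $O(d/\delta^4)$ points.
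\end{rem}

\section{The error as a function of \texorpdfstring{$n/d$}{n/d}}\label{sec:gauss}

For Gaussian mixtures the balance between density and entropy can be computed exactly. Throughout this section we consider a sequence of problems with
\begin{equation}\label{regime}
\frac nd\to\infty,\qquad\frac{d}{\log\log n}\to\infty.
\end{equation}
The ratio $n/d$ may grow arbitrarily slowly. Under \eqref{regime} we have $\Delta=o(d)$.

Let $P$ be the law of $M+G$, where $G\sim\cN(0,I_d)$ is independent of the random center $M$. Then $\rho(u)=\E\,\varphi(u\cdot M)$. Let $u_*$ minimize $\rho$, and let $\theta(u)\in[0,\pi/2]$ be the angle between the lines spanned by $u$ and $u_*$. We assume that
\begin{equation}\label{growth}
|M|\le a\le R\quad\text{a.s.},\qquad h(u):=\frac{\rho(u)}{\rho_*}-1\ge b\,a^2\sin^2\theta(u)\quad\text{for all }u.
\end{equation}
Here $R,b>0$ are fixed, while $a>0$ and the law of $M$ may vary along the sequence. Define the Gibbs probability measure
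\begin{equation}
\Pi(du)\ \propto\ e^{-D\,h(u)}\,\sigma(du).
\end{equation}
The next result says that $\hat u$ avoids whatever is exponentially unlikely under $\Pi$.

\begin{ppn}\label{gibbs}
Assume \eqref{regime} and \eqref{growth}. Uniformly over closed sets $U\subset\Sp$,
\begin{equation}
\P(\hat u\in U)\le e^{o(d)}\,\Pi(U^\eta)+o(1).
\end{equation}
\end{ppn}

\begin{proof}
See Appendix \ref{proofs}.
\end{proof}

\subsection{Two clusters}

Take $P=\frac12\cN(\mu,I_d)+\frac12\cN(-\mu,I_d)$. Then $u_*=\mu/|\mu|$ and $h(u)=\exp(|\mu|^2\sin^2\theta(u)/2)-1$, so \eqref{growth} holds with $a=|\mu|$ and $b=1/2$.

\begin{ppn}\label{two}
Assume \eqref{regime} and $0<|\mu|\le R$. Then
\begin{equation}
\max\big\{1,\ |\mu|^2\log(n/d)\big\}\,\sin^2\theta(\hat u)\longrightarrow1\qquad\text{in probability}.
\end{equation}
In particular, if $|\mu|^2\log(n/d)\to\lambda\in[0,\infty]$, then in probability
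\begin{equation}
(\hat u\cdot u_*)^2\longrightarrow
\begin{cases}0&\text{if }\lambda\le1,\\ 1-1/\lambda&\text{if }\lambda>1.\end{cases}
\end{equation}
\end{ppn}

\begin{proof}
See Appendix \ref{proofs}.
\end{proof}

For weakly separated clusters, the critical ratio is therefore $n/d=e^{(1+o(1))/|\mu|^2}$. The corresponding ratio for the first principal component is $|\mu|^{-4}$ \cite{BN}. For fixed $|\mu|$, the proposition shows that the misclassification probability of the split given by $\hat u$, up to relabeling, exceeds the Bayes risk by
\begin{equation}
\big(1+o_{\P}(1)\big)\,\frac{\varphi(|\mu|)}{2|\mu|\log(n/d)}.
\end{equation}

\subsection{General mixtures}

When the separation does not vanish, the relative excess density is the same for all mixtures.

\begin{ppn}\label{many}
Assume \eqref{regime}, and assume \eqref{growth} with $a=R$. Then
\begin{equation}
\log(n/d)\,\frac{\rho(\hat u)-\rho_*}{\rho_*}\longrightarrow\frac12\qquad\text{in probability}.
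\end{equation}
\end{ppn}

\begin{proof}
See Appendix \ref{proofs}.
\end{proof}

\appendix

\section{Proofs}\label{proofs}

We use repeatedly that $d/n=e^{-\ell}$ is smaller than any fixed power of $1/\ell$ when $\ell$ is large, and that $\ep D=(d-1)\log\ell$.

\begin{proof}[Proof of Proposition \ref{first}]
Write $A_c=\{\max_{B(c,\eta)}m\ge\gamma\}$. If some $v\in U$ has $m(v)\ge\gamma$, then $A_c$ occurs for every $c\in B(v,\eta)\subset U^\eta$. Hence $\int_{U^\eta}\mathbf 1_{A_c}\,d\sigma(c)\ge V(\eta)$, and (i) follows from Markov's inequality.

For (ii), set
\[
s=\ell^3\frac dn,\qquad y=\ell^{-4},\qquad\zeta=\ell^{20}\frac dn,\qquad r=1+\Big\lfloor\frac d{\ell^2}\Big\rfloor,\qquad K=4\ell^4e^{4d/\ell}.
\]
For $\ell\ge\ell_0$ we have $2L\gamma\le s$ and $r\le d-1$. Let $\cF_i$ be generated by $X_1,\dots,X_i$, and consider the martingale
\[
Z_i=\frac1{V(\eta)}\int_U\P(A_c\mid\cF_i)\,d\sigma(c),\qquad Z_0=N_\gamma(U)\ge e^\Delta\ge K.
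\]
If $Z_n>0$, then $A_c$ occurs for some $c\in U$. It is thus enough to show that the martingale stays above $K$ with probability at least $1-2\ell^{-2}$. In Steps 1 to 3 we fix $i$, condition on $\cF_{i-1}$, and assume that $Z_{i-1}\ge K$.

\emph{Step 1: the effect of one point.} Let $A_c^i$ be the event $A_c$ for the sample with $X_i$ deleted. On this event, let $v_c$ be the lexicographically smallest point of $B(c,\eta)$ whose margin on the reduced sample is at least $\gamma$. Define a finite measure on $\Sp$ by
\[
T\longmapsto\frac1{V(\eta)}\int_U\P(A_c^i,\ v_c\in T\mid\cF_{i-1})\,d\sigma(c).
\]
Its total mass $Z'$ satisfies $Z'\ge Z_{i-1}\ge K$. Let $\nu$ be this measure divided by $Z'$, and put
\[
Y_i=\nu\{v:|v\cdot X_i|<\gamma\}.
\]
Neither $A_c^i$ nor $v_c$ depends on $X_i$, and
\[
A_c^i\cap\{|v_c\cdot X_i|\ge\gamma\}\subset A_c\subset A_c^i.
\]
Therefore $Z_i=Z'(1-\xi)$ with $0\le\xi\le Y_i$. Taking expectations gives $Z_{i-1}=Z'(1-\E\xi)$, where $\E\xi\le\E Y_i\le2L\gamma\le s$. If $\xi\le y$, then $(1-\xi)^{-1}\le1+(1+2y)\xi$. It follows that
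\begin{equation}\label{drift}
\E\Big[\frac{Z_{i-1}}{Z_i}\,;\,Y_i\le y\Big]\le(1-\E\xi)\big(1+(1+2y)\E\xi\big)\le e^{2sy}.
\end{equation}

\emph{Step 2: $\nu$ is not concentrated near a subspace.} Let $E$ be a subspace of dimension between $1$ and $r$. The sphere $\Sp\cap E$ has a $\zeta$-net of size at most
\[
2(2\pi/\zeta)^{r-1}\le2e^{\ell(r-1)}\le2e^{d/\ell}.
\]
If the Euclidean distance $\dist(v_c,E)$ is at most $\zeta$, then $v_c$ is within angle $2\zeta$ of $\Sp\cap E$. In that case $c$ is within angle $\eta+3\zeta=(1+3/\ell)\eta$ of the net. By \eqref{caps},
\begin{equation}\label{spread}
\nu\{v:\dist(v,E)\le\zeta\}\le\frac{2e^{d/\ell}\,V((1+3/\ell)\eta)}{K\,V(\eta)}\le\frac{2e^{4d/\ell}}{K}=\frac y2.
\end{equation}

\emph{Step 3: large losses are rare.} Draw $w_0,\dots,w_r$ independently from $\nu$, and independently of $X_i$. Consider the event that $|w_j\cdot X_i|<\gamma$ for all $j$, and that each $w_j$ with $j\ge1$ is at distance more than $\zeta$ from the span of its predecessors. We bound its probability in two ways.

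Given a value of $X_i$ for which $Y_i>y$, the event has probability at least $(y/2)^{r+1}$, by \eqref{spread}. Given vectors $w_j$ that satisfy the distance condition, the event confines the projection of $X_i$ on their span to a parallelepiped of volume at most $(2\gamma)^{r+1}\zeta^{-r}$. Since $P$ is $L$-bounded, this has probability at most $s^{r+1}\zeta^{-r}$. Comparing the two bounds and using $d\le r\ell^2$, we get
\begin{equation}\label{jump}
n\,\P(Y_i>y)\le\frac{2ns}{y}\Big(\frac{2s}{y\zeta}\Big)^r\le2r\ell^9\,(2\ell^{-13})^r\le(4\ell^{-4})^r\le\ell^{-2}.
\end{equation}

\emph{Step 4: stopping.} Let $\tau$ be the first $i$ such that $Y_i>y$ or $Z_i<K$, with $\tau=\infty$ if there is none. By \eqref{jump}, $\P(\tau\le n,\ Y_\tau>y)\le\ell^{-2}$.

Put $\Gamma_i=1/Z_{i\wedge\tau}$ if $Y_j\le y$ for all $j\le i\wedge\tau$, and $\Gamma_i=0$ otherwise. By \eqref{drift}, $\E[\Gamma_i\mid\cF_{i-1}]\le e^{2sy}\,\Gamma_{i-1}$. Since $nsy=d/\ell$, Markov's inequality gives
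\[
\P(\tau\le n,\ Y_\tau\le y)\le\P(\Gamma_n>1/K)\le Ke^{2d/\ell}e^{-\Delta}=4\ell^{-3}\le\ell^{-2}.
\]
Hence $\tau=\infty$ with probability at least $1-2\ell^{-2}$.
\end{proof}

To bound margins from above we use a sample compression argument, in the manner of \cite{FW}.

\begin{lem}\label{compress}
Suppose that $P$ has a density and $n\ge d$. Let $\gamma>0$, and let $B=B(c,\alpha)$ be a cap on which $F_v(\gamma)\ge q$. Then
\[
\P\big(\max_Bm\ge\gamma\big)\le2\Big(\frac{2en}{d-1}\Big)^{d-1}e^{-(n-d+1)q}.
\]
\end{lem}

\begin{proof}
Almost surely, $c$ is not in the span of any $d-1$ sample points. Suppose that the event occurs, and let $v$ maximize $c\cdot u$ over the compact set $\{u\in\Sp:m(u)\ge\gamma\}$. Then $v\in B$. Let $(X_j)_{j\in J}$ be a maximal linearly independent family among the points with $|v\cdot X_j|=\gamma$.

If $|J|\ge d-1$, keep only $d-1$ indices in $J$. The equations $u\cdot X_j=v\cdot X_j$, $j\in J$, define a line, and $v$ is one of at most two points where this line meets $\Sp$.

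If $|J|\le d-2$, the same equations define an affine space $\mathcal A$ of dimension at least two. The constraints that are tight at $v$ remain tight on $\mathcal A$, and the others remain satisfied near $v$. So $v$ is a local maximizer of $c\cdot u$ on $\mathcal A\cap\Sp$. This set is a point or a sphere of positive dimension spanning $\mathcal A$. Since $c\cdot u$ is not constant on $\mathcal A$, there is only one local maximizer.

In both cases, $v$ is one of at most two candidates determined by $(X_j)_{j\in J}$ and by $|J|$ signs. The total number of candidates is at most
\[
2\sum_{k\le d-1}2^k\binom nk\le2\Big(\frac{2en}{d-1}\Big)^{d-1}.
\]
Given the points that determine it, a candidate lying in $B$ has margin at least $\gamma$ on the other points with probability at most $(1-q)^{n-d+1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Write $\hat\rho=D/(2n\hat\gamma)$. We first find a wide slab. Set
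\begin{equation}\label{gminus}
\bar\rho=\rho_*+\omega+\frac1\ell,\qquad\gamma_-=\frac{(1-30\ep)D}{2n\bar\rho}\le\ell^2\frac dn\le\frac1\ell.
\end{equation}
Choose $u_0$ with $\rho(u_0)\le\rho_*+1/\ell$, and let $U=B(u_0,1/\ell)$. For $c\in U$ we have $F_c(\gamma_-)\le2\gamma_-\bar\rho=(1-30\ep)D/n$. Using $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$, and $D^2/n\le d-1$, we obtain
\[
p_{\gamma_-}(c)\ge(1-F_c(\gamma_-))^n\ge e^{-D}\,(\ell^{30}/e)^{d-1}.
\]
By \eqref{caps}, $\sigma(U)/V(\eta)\ge(\pi\ell\eta)^{-(d-1)}=e^D(\pi\ell^{22})^{-(d-1)}$. Consequently,
\begin{equation}\label{Nminus}
N_{\gamma_-}(\Sp)\ge N_{\gamma_-}(U)\ge\Big(\frac{\ell^8}{\pi e}\Big)^{d-1}\ge e^\Delta.
\end{equation}
By Proposition \ref{first}, with probability at least $1-2\ell^{-2}$ we have $\hat\gamma\ge\gamma_-$, that is,
\begin{equation}\label{side1}
\hat\rho\le\bar\rho/(1-30\ep).
\end{equation}

Next we exclude wide slabs where the density is high. Take a $(1/\ell)$-net of $\Sp$ with at most $2(2\pi\ell)^{d-1}$ points. For $c$ in the net, let
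\[
\rho_c=\inf\{F_v(t)/(2t):v\in B(c,1/\ell),\ 0<t\le1/\ell\}.
\]
Whenever $\rho_c\ge1/\ell$, put $\gamma_c=(1+5\ep)D/(2n\rho_c)$, which is at most $1/\ell$. Lemma \ref{compress} with $q=(1+5\ep)D/n$ gives
\[
\P\Big(\max_{B(c,1/\ell)}m\ge\gamma_c\Big)\le2(4e)^{d-1}e^De^{-(1+4\ep)D}=2\,(4e\ell^{-4})^{d-1}.
\]
The union of these events has probability at most $4(8\pi e\ell^{-3})^{d-1}\le\ell^{-2}$.

Suppose that none of them occurs, and take $c$ in the net with $\hat u\in B(c,1/\ell)$. Then either $\rho_c<1/\ell$ or $\hat\gamma<\gamma_c$. Moreover $\rho_c\ge\rho(\hat u)-\omega$, because the whole cap is within angle $2/\ell$ of $\hat u$. Hence
\begin{equation}\label{side2}
\rho_*\le\rho(\hat u)\le\omega+\frac1\ell+(1+5\ep)\hat\rho.
\end{equation}
Since $\rho_*\le L$ and $\omega\le L$, inequalities \eqref{side1} and \eqref{side2} imply both claims. They fail with probability at most $3\ell^{-2}\le1/\ell$.
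\end{proof}

The remaining proofs rely on two more lemmas. The first reduces the location of $\hat u$ to ratios of the probabilities $p_\gamma(c)$ at a single width.

\begin{lem}\label{critical}
Let $P\in\cP(d,L)$ and $\ell\ge\ell_0$. There is a deterministic $\gamma_0$ such that
\[
N_{\gamma_0}(\Sp)=e^\Delta,\qquad2n\rho_*\gamma_0=(1+O(\ep))D,
\]
with a constant depending only on $L$. For every closed $U\subset\Sp$,
\[
\P(\hat u\in U)\le2\ell^{-2}+N_{\gamma_0}(U^\eta).
\]
\end{lem}

\begin{proof}
The width $\gamma_-$ in \eqref{gminus} satisfies $2n\rho_*\gamma_-=(1+O(\ep))D$. By \eqref{rate}, there is a width $\gamma_+$ with the same property such that $\P(\hat\gamma\ge\gamma_+)\le1/\ell$. Both are at most $\ell^2d/n$. Proposition \ref{first}(ii) forces $N_{\gamma_+}(\Sp)<e^\Delta$, while $N_{\gamma_-}(\Sp)\ge e^\Delta$ by \eqref{Nminus}.

As a function of the sample, $\max_{B(c,\eta)}m$ is positively homogeneous of degree one. Its level sets at positive levels meet each ray at most once, so they are Lebesgue-null. Thus $p_\gamma(c)$ and $N_\gamma(\Sp)$ are continuous in $\gamma$, and we find $\gamma_0$ between $\gamma_-$ and $\gamma_+$.

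Finally, if $\hat u\in U$, then either $\hat\gamma<\gamma_0$ or $\max_Um\ge\gamma_0$. The two parts of Proposition \ref{first} bound the probabilities of these events.
\end{proof}

The second lemma compares two sampling distributions. Its first step, inequality \eqref{thin}, is a classical one from reliability theory (see \cite[Section 2.5]{Gri}), and we include the short argument.

\begin{lem}\label{compare}
Let $B\subset\Sp$ be a cap, let $\gamma>0$, and let $A=\{\max_Bm\ge\gamma\}$. Let $P,P'$ be distributions on $\R^d$, and let $0\le\kappa<1$. Put
\[
q=\sup_{v\in B}\big(P'-(1-\kappa)P\big)_+\big(H(v,\gamma)\big),\qquad s=\sup_{v\in B}P'\big(H(v,\gamma)\big),
\]
where $(\cdot)_+$ is the positive part of a signed measure. If $s\le1/2$, then
\[
(P')^{n}(A)\ge\Big(1-\frac q{1-s}\Big)^n\,P^n(A)^{1-\kappa}.
\]
\end{lem}

\begin{proof}
Add to $\R^d$ a point $\partial$ that belongs to no slab, and let $P_1=(1-\kappa)P+\kappa\delta_\partial$. We claim that
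\begin{equation}\label{thin}
P_1^n(A)\ge P^n(A)^{1-\kappa}
\end{equation}
for every event $A$ that is preserved when a coordinate is replaced by $\partial$. This is trivial for $n=0$. For the induction step, let $w(x)$ be the $P^{n-1}$-measure of the section of $A$ at last coordinate $x$. Then $w(x)\le w(\partial)$, and we may assume that $w(\partial)>0$. We use in turn the induction hypothesis, the bound $t^{1-\kappa}\ge t$ on $[0,1]$, and the weighted arithmetic-geometric mean inequality:
\begin{align*}
P_1^n(A)&\ge(1-\kappa)\int w^{1-\kappa}\,dP+\kappa\,w(\partial)^{1-\kappa}\\
&\ge w(\partial)^{1-\kappa}\Big((1-\kappa)\frac{\int w\,dP}{w(\partial)}+\kappa\Big)\ge\Big(\int w\,dP\Big)^{1-\kappa}.
\end{align*}
This proves \eqref{thin}.

Let $Q=(P'-(1-\kappa)P)_+$ and $\Lambda=P'-Q$, and set $P_2=\Lambda+Q(\R^d)\,\delta_\partial$. Since $0\le\Lambda\le(1-\kappa)P$, a sample from $P_2$ is obtained from a sample from $P_1$ by sending more points to $\partial$. Hence $P_2^n(A)\ge P_1^n(A)$.

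Now change the law of the coordinates from $P_2$ to $P'$, one at a time. Fix all the other coordinates, and let $T$ be the corresponding section of $A$. If $T$ is not empty, some $v\in B$ has margin at least $\gamma$ on the other coordinates. Then $T$ contains the complement of $H(v,\gamma)$, including $\partial$. Therefore
\[
P_2(T)\ge1-s,\qquad P'(T)\ge P_2(T)-Q(H(v,\gamma))\ge P_2(T)-q.
\]
Each of the $n$ changes thus multiplies the probability of $A$ by at least $1-q/(1-s)$, which is nonnegative because $q\le s\le1/2$.
\end{proof}

We apply Lemma \ref{compare} as follows. Given $c,c'\in\Sp$, let $\mathcal O$ be the rotation of a plane containing them that sends $c'$ to $c$, extended by the identity on the orthogonal complement. Its distance to the identity in operator norm is $|c-c'|$. Let $P'$ be the image of $P$ under $\mathcal O$, and take $B=B(c,\eta)$. Then
\begin{equation}\label{rotate}
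P^n(A)=p_\gamma(c),\qquad(P')^n(A)=p_\gamma(c').
\end{equation}

\begin{proof}[Proof of Proposition \ref{lower}]
Let $k(t)=(\beta-|t|)_+$, let $G_1$ be standard normal, and put $z=1-\E k(G_1)\in[1-\beta^2,1]$. Writing $\cN=\cN(0,I_d)$, we have
\begin{equation}\label{sandwich}
(1-\beta)\,\cN\le P_\beta\le(1+\beta)\,\cN,
\end{equation}
so $P_\beta$ is $1$-bounded. Let $\theta(u)$ be the angle between the lines spanned by $u$ and $e_1$. The density of $u\cdot X_1$ at $t$ is
\[
z^{-1}\varphi(t)\big(1-\E\,k(tu_1+G_1\sin\theta(u))\big).
\]
Since $k$ and $\sin\theta$ are $1$-Lipschitz, \eqref{lip} holds with $L=3$. Also $\rho_*=z^{-1}\varphi(0)(1-\beta)\ge1/3$. Hence $P_\beta\in\cP(d,3)$.

Let $U=\{u:\sin\theta(u)\le\beta\}$. For $u\notin U$,
\[
\E\,k(G_1\sin\theta(u))\le\frac{\varphi(0)}{\sin\theta(u)}\int k\le\frac\beta2,
\]
and so $\rho(u)-\rho_*\ge\varphi(0)\beta/2\ge\ep/200$. It remains to show that $\hat u$ is unlikely to be in $U$.

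Take $\gamma_0$ from Lemma \ref{critical}, and note that $n\gamma_0\le2D$. Every rotated copy $P'$ of $P_\beta$ satisfies \eqref{sandwich}, so $(P'-P_\beta)_+\le2\beta\cN$. Lemma \ref{compare} applies with $\kappa=0$, $q\le2\beta\gamma_0$ and $s\le\gamma_0$. By \eqref{rotate}, for all $c,c'\in\Sp$,
\[
p_{\gamma_0}(c')\ge e^{-2nq}\,p_{\gamma_0}(c)\ge e^{-8\beta D}\,p_{\gamma_0}(c)=\ell^{-(d-1)/4}\,p_{\gamma_0}(c).
\]
The set $U^\eta$ is contained in $B(e_1,3\beta)\cup B(-e_1,3\beta)$. For $\ell$ large, we get
\begin{align*}
N_{\gamma_0}(U^\eta)&\le N_{\gamma_0}(\Sp)\,\ell^{(d-1)/4}\,\sigma(U^\eta)\\
&\le\ell^7e^{6d/\ell}\,\ell^{(d-1)/4}\cdot2(3\beta)^{d-1}\le\ell^{\,7-(d-1)/2}.
\end{align*}
This is at most $\ell^{-2}$ when $d\ge20$, and Lemma \ref{critical} gives $\P(\hat u\in U)\le3\ell^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gibbs}]
Constants depend only on $R$ and $b$, and all error terms are uniform in the directions involved. The density of $u\cdot X_1$ at $t$ is $\E\,\varphi(t-u\cdot M)$, so $P\in\cP(d,L)$ with $L$ depending only on $R$. Take $\gamma_0$ from Lemma \ref{critical}, and write $p=p_{\gamma_0}$ and $N=N_{\gamma_0}$.

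By \eqref{rate}, there is $C_1\ge1$ such that $\hat u\in W_0:=\{h\le C_1\ep\}$ with probability $1-o(1)$. Let $W=\{h\le2C_1\ep\}$. The function $h$ is $L^2$-Lipschitz, so eventually $W$ contains both $W_0^\eta$ and $B(u_*,1/\ell)$. Furthermore,
\[
\int_{B(u_*,1/\ell)}e^{-Dh}\,d\sigma\ge\big(\pi\ell e^{L^2}\big)^{-(d-1)},\qquad\int_{\Sp\smallsetminus W}e^{-Dh}\,d\sigma\le\ell^{-2(d-1)},
\]
which shows that eventually $\Pi(W)\ge1/2$.

Define
\[
g(c)=\log p(c)+2n\gamma_0\rho(c).
\]
This function is bounded, since $p(c)\ge(1-2L\gamma_0)^n$. We will show that it oscillates by $o(d)$ on $W$.

\emph{Step 1: comparing two caps.} Let $\kappa=\ell^{-1/4}$. We claim that
\begin{equation}\label{harnack}
g(c')\ge(1-\kappa)\,g(c)-o(d)\qquad\text{for all }c,c'\in W.
\end{equation}
Since $g$ and $h$ are even, we may assume that $c\cdot u_*\ge0$ and $c'\cdot u_*\ge0$. Then $|c-u_*|\le\sqrt2\sin\theta(c)$, and likewise for $c'$. By \eqref{growth}, $a|c-c'|=O(\sqrt\ep)$. Let $\mathcal O$ and $P'$ be as in \eqref{rotate}, so that $P'$ is the law of $\mathcal OM+G$.

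Fix $v\in B(c,\eta)$ and a value $x$ of $M$. The shift $w=\mathcal Ox-x$ has norm $O(\sqrt\ep)=o(\kappa)$. The likelihood ratio of $\cN(x+w,I_d)$ to $\cN(x,I_d)$ at the point $x+G$ is $\exp(w\cdot G-|w|^2/2)$. It can be smaller than $1-\kappa$ only if $w\cdot G<-\kappa+|w|^2/2$.

The event $x+G\in H(v,\gamma_0)$ depends only on $v\cdot G$, and implies that $|v\cdot G|\le R+1$. Given such a value of $v\cdot G$, the variable $w\cdot G$ is Gaussian, with mean at most $(R+1)|w|$ in absolute value and variance at most $|w|^2$. Conditionally on $x+G\in H(v,\gamma_0)$, the likelihood ratio is therefore smaller than $1-\kappa$ with probability at most
\[
\exp\big(-\kappa^2/(8|w|^2)\big)\le\ell^{-2}.
\]
So the negative part of $\cN(x+w,I_d)-(1-\kappa)\cN(x,I_d)$ gives the slab at most $\ell^{-2}$ times its $\cN(x,I_d)$-mass. Averaging over $x$ yields
\[
\big(P'-(1-\kappa)P\big)_+\big(H(v,\gamma_0)\big)\le F_{\mathcal O^{-1}v}(\gamma_0)-(1-\kappa)F_v(\gamma_0)+\ell^{-2}F_v(\gamma_0).
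\]
Here $\mathcal O^{-1}v\in B(c',\eta)$. By \eqref{lip} and $n\gamma_0=O(D)$, the quantity $q$ of Lemma \ref{compare} satisfies
\[
nq\le2n\gamma_0\big(\rho(c')-(1-\kappa)\rho(c)\big)+O(D\eta+D\ell^{-2}),
\]
and the error term is $o(d)$. Since $q\le s=O(D/n)$, we also have
\[
n\log\Big(1-\frac q{1-s}\Big)=-nq-O(D^2/n)=-nq-o(d).
\]
Lemma \ref{compare} and \eqref{rotate} now give \eqref{harnack}.

\emph{Step 2: the size of $g$.} Because $N(\Sp)=e^\Delta$, some $c'\in B(u_*,1/\ell)$ has $p(c')\le e^\Delta V(\eta)/V(1/\ell)$. By \eqref{caps}, this means that $\log p(c')\le-D+O(d\log\ell)$. On $W$ we have $2n\gamma_0\rho=D+O(d\log\ell)$. Hence $g(c')\le O(d\log\ell)$, and \eqref{harnack} extends this upper bound to $\sup_Wg$. A second application of \eqref{harnack} gives
\[
\sup_Wg-\inf_Wg\le\kappa\sup_Wg+o(d)\le O\big(d\,\ell^{-1/4}\log\ell\big)+o(d)=o(d).
\]

\emph{Step 3: conclusion.} For $c\in W$,
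\[
2n\gamma_0\rho(c)=2n\gamma_0\rho_*+(1+O(\ep))Dh(c)=2n\gamma_0\rho_*+Dh(c)+O(D\ep^2),
\]
and $D\ep^2=o(d)$. By Step 2, the function $p$ is proportional to $e^{-Dh}$ on $W$, up to a factor $e^{o(d)}$. For every Borel set $T\subset W$ it follows that
\[
N(T)\le e^{o(d)}\,N(W)\,\frac{\Pi(T)}{\Pi(W)}\le2e^{\Delta+o(d)}\,\Pi(T)=e^{o(d)}\,\Pi(T).
\]
We finish by applying Lemma \ref{critical} to $U\cap W_0$ and taking $T=(U\cap W_0)^\eta$, which is contained in $U^\eta\cap W$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
Write $\lambda_n=|\mu|^2\ell$ and $t=\min\{1,\lambda_n\}$. Define $\theta_*\in(0,\pi/2]$ and the variable $x$ by
\[
\sin^2\theta_*=\frac1{\max\{1,\lambda_n\}},\qquad x=\frac{\sin^2\theta}{\sin^2\theta_*},
\]
so that $\lambda_n\sin^2\theta=tx$. Fix $\delta\in(0,1)$ and let $U=\{|x-1|\ge\delta\}$. Since $\eta/\sin\theta_*\to0$, eventually $U^\eta\subset\{|x-1|\ge\delta/2\}$. By Proposition \ref{gibbs}, it suffices to show that the $\Pi$-measure of this set is exponentially small in $d$.

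Under $\sigma$, the angle $\theta$ has density proportional to $\sin^{d-2}\theta$ on $[0,\pi/2]$. Under $\Pi$, its density is therefore proportional to
\[
f(\theta)=x^{(d-2)/2}\,e^{-Dh+(d-1)t/2}.
\]

We first bound $f$ from above. We have $Dh\ge(d-1)tx/2$. Moreover $t(1-x)\le1-x$, because either $t=1$ or $x\le1$. With $\psi(x)=xe^{1-x}$, this gives $f\le e^{1/2}\psi(x)^{(d-2)/2}$. On the set $|x-1|\ge\delta/2$, the function $\psi$ is bounded by some $\psi_\delta<1$. In addition, $\psi(x)\le2e^{-x/2}$ and $x\ge(2\theta/(\pi\theta_*))^2$. Hence
\[
\int_{|x-1|\ge\delta/2}f\,d\theta\le2e^{1/2}\,\psi_\delta^{(d-4)/2}\int_0^{\pi/2}e^{-x/2}\,d\theta\le C\,\theta_*\,\psi_\delta^{(d-4)/2}.
\]

For a lower bound, take $\theta\in[(1-1/d)\theta_*,\theta_*]$. By concavity of the sine, $(1-1/d)^2\le x\le1$. Since $|\mu|^2\sin^2\theta\le1/\ell$, we also have $Dh\le(d-1)t/2+O(d/\ell)$. Thus $f\ge e^{-1-O(d/\ell)}$ on an interval of length $\theta_*/d$. Dividing the two estimates, we find
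\[
\Pi(U^\eta)\le C\,d\,e^{O(d/\ell)}\,\psi_\delta^{(d-4)/2},
\]
which is exponentially small. So $x(\hat u)\to1$ in probability. The second statement follows from $(\hat u\cdot u_*)^2=1-\sin^2\theta(\hat u)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{many}]
By symmetry, it is enough to work in the hemisphere centered at $u_*$. We parametrize it by $u=\sqrt{1-|w|^2}\,u_*+w$ with $w\in u_*^\perp$, so that $|w|=\sin\theta(u)$. On $\{|w|\le1/2\}$, the measure $\sigma$ is within a factor $2$ of a constant multiple of $dw$.

On the same set, the third derivatives of $h$ along rays from the origin are bounded in terms of $R$ only, because $\rho(u)=\E\,\varphi(u\cdot M)$ and $|M|\le R$. Since $h$ has a minimum at $w=0$,
\[
h=\tfrac12\,\mathcal Q(w)+O(|w|^3)
\]
for a quadratic form $\mathcal Q$. By \eqref{growth}, $\mathcal Q(w)\ge2bR^2|w|^2$.

Fix $\delta>0$, and let $U=\{h\le C_1\ep,\ |2\ell h-1|\ge\delta\}$, with $C_1$ as in the proof of Proposition \ref{gibbs}. We must show that $\P(\hat u\in U)\to0$. By \eqref{growth}, the set $U^\eta$ lies in a region of the form $\{|w|^2\le C_2\ep\}$, and this region eventually contains $\{\ell\mathcal Q\le2\}$. Since $\ell\ep^{3/2}\to0$, throughout the region we have
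\[
2\ell h=\ell\mathcal Q+o(1),\qquad Dh=\tfrac12D\mathcal Q+o(d).
\]
As $h$ is Lipschitz and $\ell\eta\to0$, eventually $U^\eta\subset\{|\ell\mathcal Q-1|\ge\delta/2\}$.

Under the Gaussian measure proportional to $e^{-D\mathcal Q(w)/2}\,dw$ on $u_*^\perp$, the variable $\ell\mathcal Q$ has the law of $\chi^2_{d-1}/(d-1)$. Therefore
\[
\Pi(U^\eta)\le e^{o(d)}\,\frac{\P\big(|\chi^2_{d-1}/(d-1)-1|\ge\delta/2\big)}{\P\big(\chi^2_{d-1}/(d-1)\le2\big)}.
\]
The denominator is at least $1/2$ by Markov's inequality. The numerator is at most $2e^{-c_\delta d}$ for some $c_\delta>0$, by Chernoff's bound. Proposition \ref{gibbs} completes the proof.
\end{proof}

\end{document}
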